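# Tight Quasi-Polynomial Bounds for Continuous-State POMDPs with Noisy Moves and Sensing in Place

Claude

*Autonomous unpublished manuscript*

**Abstract** Monte Carlo Value Iteration (MCVI) computes policy graphs for continuous-state POMDPs, but its error bound presupposes a cover of an infinite-dimensional belief space. This paper determines the cost of planning for robots with two kinds of actions. *Noisy* actions scatter the state, with probability at least $\beta$, according to a bounded density. *Exact* actions, such as sensing in place, are deterministic and compose to finitely many maps, in a way known to the planner. Fix the noise constants, the number of these maps, and the numbers of actions and observations. Let $\Lambda=2/(\epsilon(1-\gamma))$, where $\gamma$ is the discount factor. We show that a variant of MCVI finds an $\epsilon$-optimal policy graph, with high probability, in time $\Lambda^{O(\log\Lambda)}$. It sees only the observations and rewards of simulations started at the initial belief, and it needs no smoothness, mixing or observability. The bound is tight: one exact sensing action can force $\Lambda^{\Omega(\log\Lambda)}$ simulator steps, or that many graph nodes. Without exact actions, the same algorithm runs in polynomial time.

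## 1 Introduction

A robot that is unsure of its state must decide when to move and when to stop and look. Partially observable Markov decision processes (POMDPs) capture this decision, and for a robot their state space is usually continuous.

Bai, Hsu, Lee and Ngo [1] introduced MCVI to solve such POMDPs without a grid. It stores a value function as a policy graph and evaluates the graph by simulation. Their analysis shows that a single backup is cheap, but it leaves open how many beliefs need backups and how to find them. Their bound contains the largest $L_1$ distance from any belief to the sampled set. On an uncountable state space, this distance equals 2 for every finite set.

We answer both questions for a class of models suggested by the tasks in [1]. Their rover, for example, moves noisily but can also take sensor readings in place. These two kinds of actions have opposite effects. Motion noise blurs the fine structure of a belief. Repeated sensing restores it, to a resolution that grows with the horizon.

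For fixed noise constants and alphabets, and noise-free actions that compose to a fixed finite set of maps, the worst-case cost of planning turns out to be
$$\exp\big(\Theta(\log^2\Lambda)\big),\qquad \Lambda=\frac{2}{\epsilon(1-\gamma)} .$$
This holds for running time, simulator steps and policy graph size alike (Theorems 1 and 3). The state space may be any standard Borel space, and the sensor and reward functions may be discontinuous.

The main idea is to back up *signed* combinations of beliefs. We list every combination that a short program can build from sequences of actions and observations. The list does not depend on the transition probabilities, the sensors or the rewards, yet it approximates the beliefs of every policy on average (Theorem 2). Most of its members are not beliefs at all. This does no harm in MCVI, because every backup produces a node of a valid policy graph, whose value is then measured by simulation.

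Section 2 defines the class and reviews earlier work. Section 3 gives the algorithm and its analysis, and Section 4 gives the lower bounds.

## 2 Background

### 2.1 Preliminaries

The state space $S$ is a standard Borel space. The action set $A$ and the observation set $O$ are finite. In state $s$, action $a$ earns $R_a(s)$, leads to $s'\sim T_a(s,\cdot)$, and yields observation $o$ with probability $Z(s',a,o)$. We assume $|R_a|\le R_{\max}$ and put $V_{\max}=R_{\max}/(1-\gamma)$.

A *history* is a sequence of action-observation pairs. A *policy* maps histories to actions; deterministic policies suffice. A policy is *$\epsilon$-optimal* if its value at the initial belief $b_0$ is at least $V^*(b_0)-\epsilon R_{\max}$. A *policy graph* has a start node, an action at each node, and one outgoing edge per node and observation.

Let $K_{ao}(s,ds')=T_a(s,ds')Z(s',a,o)$, and let $K_u$ be the product of these kernels along a history $u$. Then $\sigma_u=b_0K_u$ is the belief after $u$, scaled by the probability of its observations. For a signed measure $x$, let $\|x\|=|x|(S)$ and $\langle x,f\rangle=\int f\,dx$. If $U$ is a prefix-free set of histories consistent with one policy, then
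$$\sum_{u\in U}\|xK_u\|\le\|x\|. \tag{1}$$

**Definition 1.** A *move-and-sense POMDP* has $A=A_0\sqcup A_1$, where either part may be empty, with the following properties.

- There are a probability measure $\mu$ and constants $\beta\in(0,1]$, $C\ge1$ such that each *noisy* action $a\in A_1$ has $T_a=F_a+Q_a$. Here $F_a$ and $Q_a$ are nonnegative kernels with $F_a(s,\cdot)\le C\mu$ and $Q_a(s,S)\le1-\beta$ for all $s$.
- Each *exact* action $a\in A_0$ applies a measurable map $f_a:S\to S$. These maps and the identity generate a finite monoid $\Gamma$ under composition.

Observations may be noisy after either kind of action.

The first condition is a one-step domination form of Doeblin's condition. Gaussian motion noise in a bounded workspace satisfies it, because Gaussians with fixed nonsingular covariance and bounded means have a common integrable envelope. It still holds if the result is projected onto the free space. It does not imply mixing: finitely many discrete hidden variables, such as the values of rocks, may persist forever.

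The second condition holds whenever exact actions can reach at most $\kappa$ states from any one state. Indeed, two action sequences that act alike on all automata with at most $\kappa$ states then induce the same map. Examples are sensing in place, marking a rock as sampled, and deterministic axis-parallel guarded moves among finitely many axis-parallel boxes.

### 2.2 Related Work

Hsu, Lee and Rong [8] showed that planning is efficient when the reachable beliefs have a small covering number. For continuous states, such a bound is in general an extra hypothesis [18]. Trajectory trees [11] and particle belief approximations [15] avoid dependence on the number of states, at a cost exponential in the horizon.

Faster methods assume that the past is forgotten or that the state is revealed. Finite-window policies rely on filter stability [9, 10]. Quasi-polynomial algorithms are known for observable [7] and decodable [5] POMDPs, and polynomial sample bounds for weakly revealing ones [17]. Krishnamurthy, Li and Sekhari [13] use a bounded-density condition for policy search in block MDPs, with a simulator that can be reset to sampled states. Definition 1 requires none of these properties. We know of no earlier subexponential bound for this class.

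Several of our ingredients are classical.

- Signed combinations of histories appear in predictive state representations [16] and multiplicity automata [6], under a finite-rank assumption.
- Lemma 2 adapts the quasi-compactness of Doeblin kernels [19].
- The rescaling of residuals resembles zooming quantizers [4].
- The growing dictionary resembles greedy reduced bases [2].
- Enumerating short programs goes back to Levin [14].
- The lower bounds on graph size use the index problem from one-way communication [12].

## 3 Value Iteration on a Universal Belief Set

In this section, constants and $O(\cdot)$ depend only on $\beta$, $C$, $|A|$ and $|\Gamma|$, unless stated otherwise.

### 3.1 Segments and Types

A *run* is a possibly empty history with only exact actions. A *segment* is one noisy step followed by a run. Fix a horizon $H$. All runs considered have length at most $H'=3|\Gamma|^2|A|H$.

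Form a directed graph on $\Gamma$ with an edge $e=(g,a)$ from $g$ to $f_a\circ g$ for each $a\in A_0$. A run $w$ traces a walk from the identity to some vertex $g_w$. If it crosses $e$ with observation $o$ exactly $n_{eo}$ times, then
$$K_w(s,\cdot)=\prod_{e=(g,a),\,o}Z\big(f_a(g(s)),a,o\big)^{n_{eo}}\;\delta_{g_w(s)} .$$
The *type* of a run consists of these counts and $g_w$. The type of a segment also includes its first pair $(a,o)$. Let $\Psi$ be the least power of two exceeding the number of types. Then
$$|A||O|\le\Psi\le 2(|A||O|+1)\,|\Gamma|\,(H'+1)^{|\Gamma||A_0||O|}. \tag{2}$$

For a run or segment $w$, define
$$M(w)=\prod_e\frac{(\sum_o n_{eo})!}{\prod_o n_{eo}!},\qquad \bar K_w=M(w)K_w .$$
Exactly $M(w)$ histories share both the actions and the type of $w$. So $\bar K_w$ is substochastic and depends only on the type. We can simulate it by playing the actions of $w$ and aborting if the resulting type differs. Given the graph on $\Gamma$, a representative of every type can be found by breadth-first search.

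Now consider the segments, or the runs, that are consistent with one policy after a given history. Each is determined by its type and by the ordered list of observations on each edge, since replaying the policy against these lists reconstructs it. A type admits $M(w)$ choices of lists. Hence, summing over these segments or runs,
$$\sum_w 1/M(w)\le\Psi. \tag{3}$$

A *$j$-block* is a concatenation of $j$ segments. We extend $M$ and $\bar K$ to blocks multiplicatively.

### 3.2 Algorithm

A formal combination $p=\sum_w c_w w$ of sequences of types denotes the signed measure $\sum_w c_w\,b_0\bar K_w$. We use the same letter for both. The empty sequence denotes $b_0$.

Fix an integer constant $D$ and $\delta\in(0,1)$, and put
$$m=\lceil\log_2(8H^2/\delta)\rceil,\qquad L=Dm,\qquad q=\Psi^D .$$
A scalar is *allowed* if it is an integer multiple of $1/q$ in $[-q,q]$. A *program* has $D$ registers, each initially holding the empty sequence. An instruction does one of three things:

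- append a type to every sequence in a register;
- multiply a register by an allowed scalar;
- add one register to another.

The *universal belief set* $B$ consists of all register contents reachable with at most $L$ instructions. It has size $\Psi^{O(L)}$. Each member involves sequences of at most $L$ types and has $\sum_w|c_w|\le q^L$.

Algorithm 1 performs the MC-backup of [1] at every member of $B$. For a node $v$ in layer $G_n$, $\alpha_v(s)$ is the expected discounted reward of $n$ steps from node $v$ and state $s$.

---

**Algorithm 1** MCVI on the universal belief set, with $N$ samples per estimate.

1. Let $G_0$ be a single node with an arbitrary action and self-loops.
2. For $n=0,\dots,H-1$:
   - For every sequence $w$ of at most $L$ types and all $a\in A$, $o\in O$, $v\in G_n$, estimate $\langle b_0\bar K_w,R_a\rangle$ and $\langle b_0\bar K_wK_{ao},\alpha_v\rangle$ from $N$ simulations each.
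   - For every $p\in B$, combine these estimates linearly. Choose $a$ and $(v_o)_{o\in O}$ to maximize the estimate of $\langle p,R_a\rangle+\gamma\sum_o\langle pK_{ao},\alpha_{v_o}\rangle$. Add to $G_{n+1}$ a node with action $a$ and edges to the $v_o$.
3. Return the union of the layers. Start at the node of $G_H$ created for $p=b_0$.

---

Each simulation starts from $b_0$, simulates $\bar K_w$, and plays $a$. For the second quantity, it continues from $v$ if $o$ is observed and aborts otherwise. An aborted simulation contributes zero. The maximization separates over observations.

**Theorem 1.** *There is a constant $D$ with the following property. For any move-and-sense POMDP and any $\epsilon,\gamma,\zeta\in(0,1)$, Algorithm 1 with $H=\lceil\Lambda^2\rceil$, $\delta=1/(3H\Lambda)$ and suitable $N$ returns an $\epsilon$-optimal policy graph with probability at least $1-\zeta$. The graph has $\Psi^{O(\log\Lambda)}$ nodes. The running time, counting a simulator step as one operation, is $\Psi^{O(\log\Lambda)}\log(2/\zeta)$.*

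*If $|O|$ is also fixed, then $\Psi^{O(\log\Lambda)}$ is $\Lambda^{O(\log\Lambda)}$ in general and $\Lambda^{O(1)}$ when $A_0$ is empty.*

The algorithm uses the graph on $\Gamma$, and it depends on $\beta$ and $C$ through $D$. It does not know $\mu$, and it never reads, stores or sets a state.

The theorem rests on the following property of $B$, which takes the place of the covering assumption in [1].

**Theorem 2.** *Consider a move-and-sense POMDP, and let $D$ be a sufficiently large constant. For every policy $\pi$ and every $t\le H$, the histories $u$ of length $t$ consistent with $\pi$ can be assigned $p_u\in B$ and $\lambda_u\ge0$ so that*
$$\sum_u\|\sigma_u-\lambda_up_u\|\le\delta,\qquad \sum_u\lambda_u\le\Psi^L .$$

*Proof (Theorem 1).* For a signed measure $x$, put
$$J_n(x)=\max_{v\in G_n}\langle x,\alpha_v\rangle,\qquad J_n^+(x)=\max_a\Big\{\langle x,R_a\rangle+\gamma\sum_oJ_n(xK_{ao})\Big\}.$$
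Both are maxima of linear functionals of norm at most $V_{\max}$. They are therefore positively homogeneous and $V_{\max}$-Lipschitz.

Let $\xi=\delta\Psi^{-L}$. Apply Hoeffding's inequality, conditionally on the earlier layers, and a union bound. With $N=\Psi^{O(L)}\log(2/\zeta)$, all estimates are within $\xi V_{\max}/(2(|O|+1)q^L)$ of their means with probability at least $1-\zeta$. On this event, every candidate node is evaluated at every $p\in B$ to within $\xi V_{\max}/2$. So the node $v\in G_{n+1}$ created for $p$ satisfies
$$J_{n+1}(p)\ge\langle p,\alpha_v\rangle\ge J_n^+(p)-\xi V_{\max}. \tag{4}$$

Fix a policy $\pi$ with expected reward $r_t$ at time $t$. Let $I_t=\sum_uJ_{H-t}(\sigma_u)$, summed over its histories of length $t$. For $t<H$, Theorem 2 and (4) give
$$I_t\ge\sum_uJ^+_{H-t-1}(\sigma_u)-3\delta V_{\max}\ge r_t+\gamma I_{t+1}-3\delta V_{\max}.$$
The second inequality follows by choosing the action of $\pi$ at each $u$. At $t=0$, (4) gives the same bound with $I_0$ replaced by the $H$-step value of the start node.

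Since $I_H=0$, the returned graph loses at most $(3H\delta+2\gamma^H)V_{\max}$ against $\pi$. As $1-\gamma\ge2/\Lambda$, we have $\gamma^H\le e^{-2\Lambda}\le1/(2\Lambda)$. The loss is thus at most $2V_{\max}/\Lambda=\epsilon R_{\max}$. The size and time bounds follow from $L=O(\log\Lambda)$ and (2). □

### 3.3 Approximating Beliefs by Short Programs

To prove Theorem 2, we build a dictionary with a constant number of signed measures. Every few segments, we subtract a combination derived from the dictionary, which halves the remaining error on average. After $m$ halvings, the subtracted terms alone describe the belief, and the older history can be discarded.

The difficulty is to keep the dictionary size constant, although the number of ways to sense between two moves grows with $H$. We first pass to a constant number of exhaustive sensing patterns (Lemma 1). We build the dictionary for those (Lemmas 2 and 3), and then return to the actual policy (Lemma 4).

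If $A_1$ is empty, every history is a run. Theorem 2 then follows from (3), with $p_u=b_0\bar K_u$ and $\lambda_u=1/M(u)$.

Otherwise, modify $\pi$ to play a noisy action at all times from $t$ on. Its runs then have length at most $H$. We say that $\pi$ *produces* a segment or block $w$ after $u$ if $uw$ is consistent with $\pi$ and the next action of $\pi$ is noisy.

**Exhaustive sensing.** The *route* of a walk on $\Gamma$ consists of its end vertex and the edges it uses between different strongly connected components. For each route, fix a walk with that route that crosses every edge inside every visited component at least $H$ times. Length $H'$ suffices: there are at most $|\Gamma||A|$ such edges, and each lies on a closed walk of length at most $2|\Gamma|$ through the entry vertex of its component.

A *template* is a noisy action followed by the actions of one of these walks. The number $\tau$ of templates is bounded by a constant. A segment is *full* if its actions form a template.

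A full segment $\tilde w$ *refines* a segment $w$ if they have the same first pair and the same route and, on every edge, the list of observations of $w$ is a prefix of that of $\tilde w$. Both notions extend to blocks, segment by segment.

For a segment $w$ with first pair $(a,o)$, write $K_w=T_aP_w$. The kernel $P_w$ multiplies by $Z(\cdot,a,o)$ and then applies the run.

**Lemma 1.** *If the run of a segment $w$ has length at most $H$, then*
$$P_w=\sum_{\tilde w\text{ refines }w}P_{\tilde w},\qquad \sum_{\tilde w\text{ refines }w}\frac1{M(\tilde w)}\le\frac{\Psi}{M(w)} .$$
*No full segment refines two different segments produced by $\pi$ after the same history.*

*Proof.* The template crosses every edge at least as often as $w$ and ends at the same vertex. Summing out its additional observations gives the identity.

For the inequality, fix the type of $\tilde w$. The $M(w)$ segments with the actions and type of $w$ have disjoint sets of refinements of that type. By symmetry these sets have equal size, which is therefore at most $M(\tilde w)/M(w)$. Now sum over types.

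Finally, replaying $\pi$ against the first pair and the lists of $\tilde w$ determines the only produced segment that $\tilde w$ can refine. □

Call a family $\mathcal W$ of $j$-blocks *admissible* if the following holds after any $i<j$ initial segments. The segments $w$ that can come next in $\mathcal W$ all start with the same action, and $\sum_wP_w(s,S)\le1$ for every $s$. We use three examples:

- the $j$-blocks produced by $\pi$ after a given history;
- the full blocks that refine those, which form an admissible family by Lemma 1;
- the full blocks with a given sequence of templates.

Within an admissible family, the prefixes with $i$ segments are admissible, and so are the continuations of a fixed prefix.

Let $\mathcal W$ be admissible, and let $E^i_a$ be nonnegative kernels with $E_a^i(s,S)\le c_i$. Write $a_i$ for the first action of $w_i$. Summing from the last segment backward gives
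$$\sum_{w_1\cdots w_j\in\mathcal W}\big\|xE^1_{a_1}P_{w_1}\cdots E^j_{a_j}P_{w_j}\big\|\le c_1\cdots c_j\|x\|. \tag{5}$$

**Finite-rank approximation.** Put $\eta=1/80$, and fix $k\ge2$ with $(1-\beta)^k+k(1-\beta)^{k-1}\le\eta/2$. A sum over $uw=W$ ranges over the splits of a block $W$ into a block $u$, possibly empty, and a nonempty block $w$.

**Lemma 2.** *There is a constant $d$ with the following property. Each block $w$ with between $1$ and $k$ segments has a weight $\nu(w)\ge0$ and a linear map $\hat N_w$ on signed measures, of rank at most $d$ and norm at most $\nu(w)$. The weights of an admissible family sum to at most $kC^2$. For a $k$-block $W$, put*
$$\hat K_W=\sum_{uw=W}K_u\hat N_w,\qquad \Delta_W(x)=\|xK_W-x\hat K_W\| .$$
*Then $\sum_{W\in\mathcal W}\Delta_W(x)\le\eta\|x\|$ for every admissible family $\mathcal W$ of $k$-blocks.*

*Proof.* Expand each $T_a$ in $K_W$ as $F_a+Q_a$. By (5), the terms with at most one factor $F$ contribute at most $\eta\|x\|/2$ in total over $\mathcal W$.

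Group the other terms by the positions of their last two factors $F$. Their sum is $\sum_{uw=W}K_uN_w$, where for $w=w_1\cdots w_j$,
$$N_w=\sum_{i=2}^jF_{a_1}U_iF_{a_i}U_i',\qquad U_i=P_{w_1}\prod_{l=2}^{i-1}Q_{a_l}P_{w_l},\qquad U'_i=P_{w_i}\prod_{l=i+1}^{j}Q_{a_l}P_{w_l}.$$

Let $\omega_i=\|\mu U_i\|$, $\omega_i'=\|\mu U_i'\|$ and $\nu(w)=C^2\sum_i\omega_i\omega'_i$. Apply (5) with the kernel that resamples from $\mu$ at positions $1$ and $i$, and with $Q$ elsewhere. This shows that $\omega_i\omega_i'$ sums to at most $1$ over an admissible family. So the weights sum to at most $kC^2$, and consequently
$$\sum_{W\in\mathcal W}\ \sum_{uw=W}\|xK_u\|\,\nu(w)\le k^2C^2\|x\|. \tag{6}$$

Consider the $i$th term of $N_w$. It vanishes if $\omega_i\omega_i'=0$. Otherwise, define the probability measures
$$\rho(ds)=U_i(s,S)\mu(ds)/\omega_i,\qquad \rho'(ds)=U'_i(s,S)\mu(ds)/\omega'_i .$$
We have $xF_{a_1}=g\mu$, with $g$ linear in $x$ and $|g|\le C\|x\|$. Since $S$ is standard Borel, there is a jointly measurable $\kappa$ with values in $[0,1]$ such that
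$$(U_iF_{a_i})(s,ds')=C\,U_i(s,S)\,\kappa(s,s')\,\mu(ds').$$
The term therefore maps $x$ to
$$C\omega_i\,\big((\mathsf Gg)\mu\big)U_i',\qquad\text{where}\quad(\mathsf Gg)(s')=\int g(s)\kappa(s,s')\rho(ds).$$

The map $h\mapsto(h\mu)U'_i$ has norm at most $\omega_i'$ on $L^2(\rho')$. The operator $\mathsf G:L^2(\rho)\to L^2(\rho')$ has Hilbert–Schmidt norm at most $1$. Truncating its singular value decomposition at rank $n$ gives an operator of norm at most $1$ that is within $n^{-1/2}$ of $\mathsf G$.

Define $\hat N_w$ by making this replacement in every term. Its rank is at most $d=kn$, its norm is at most $\nu(w)$, and $\|N_w-\hat N_w\|\le\nu(w)/\sqrt n$. By (6), it suffices to choose $n$ with $k^2C^2/\sqrt n\le\eta/2$. □

**The dictionary.** From now on, $z$ and all members of the finite set $Y$ are signed measures of norm at most $1$. An *atom* of $Y$ is a measure $y\bar K_U$ with $y\in Y$ and $U$ a full $k$-block. Put $\varphi=\eta/(k(\tau\Psi)^k)$.

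**Lemma 3.** *There are a constant $r$ and a relation "$z$ is new for $Y$" with the following properties.*

*(a) No member of $Y$ is new for $Y$. A sequence in which each term is new for the set of its predecessors has length at most $r$.*

*(b) Suppose that $z$ is not new for $Y$. Then every full $k$-block $W$ has a measure $\psi_W$, either zero or an atom of $Y$ times a coefficient in $[0,1/(\varphi M(W))]$, such that*
$$\sum_{W\in\mathcal W}\|zK_W-\psi_W\|\le6\eta$$
*for every admissible family $\mathcal W$ of full $k$-blocks.*

*Proof.* Let $\theta=\eta/(k^3C^2)$. For a full block $w$ with between $1$ and $k$ segments, let $X_w$ be the sum of the ranges of $\hat N_{w'}$ over the nonempty suffix blocks $w'$ of $w$. Its dimension is at most $kd$.

Fix a $\theta\nu(w)$-net $\mathcal N_w$ in the ball of radius $k\theta^{-k}\nu(w)$ in $X_w$. By the volume bound, $n_0=(1+2k\theta^{-k-1})^{kd}$ points suffice. Define the finite set
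$$\mathcal P_w(Y)=\{0\}\cup\Big\{\frac{yK_uK_w}{\|yK_u\|}:\ y\in Y,\ uw\text{ a full $k$-block},\ \|y\bar K_u\|\ge\varphi\Big\}$$
and the potentials
$$\Phi_w(Y)=\sum_{x\in\mathcal N_w}\operatorname{dist}\big(x,\mathcal P_w(Y)\big),\qquad \Phi(Y)=\sum_w\Phi_w(Y).$$
Call $z$ *new* for $Y$ if $\Phi(Y)-\Phi(Y\cup\{z\})>\eta/k$.

The full $j$-blocks split into $\tau^j$ admissible families, so $\sum_w\nu(w)\le k^2C^2\tau^k$. Therefore
$$0\le\Phi\le n_0\,k\theta^{-k}\cdot k^2C^2\tau^k .$$
This bound does not depend on the number of full blocks, and it proves (a).

For (b), let $\partial_w=\Phi_w(Y)-\Phi_w(Y\cup\{z\})$. These numbers are nonnegative and sum to at most $\eta/k$.

Given $W$, write $W=u^{(i)}w^{(i)}$, where $u^{(i)}$ has $i$ segments and $0\le i<k$. Put $t_i=\|zK_{u^{(i)}}\|\,\nu(w^{(i)})$. Choose $i^*$ to maximize $\theta^it_i$, and write $W=uw$ for that split. Then
$$t_i\le\theta\,t_{i^*}\quad(i<i^*),\qquad t_i\le\theta^{-k}t_{i^*}\quad(i\ge i^*). \tag{7}$$

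*Case 1: $\|z\bar K_u\|<\varphi$.* Set $\psi_W=0$. The blocks of $\mathcal W$ with prefix $u$ contribute an error of at most $\|zK_u\|<\varphi/M(u)$ in total. The sum of $1/M(u)$ over the full $i$-blocks is at most $(\tau\Psi)^i$. So this case contributes at most $\eta$.

*Case 2: $\|z\bar K_u\|\ge\varphi$.* Then $x'=zK_W/\|zK_u\|$ belongs to $\mathcal P_w(Y\cup\{z\})$. The $i$th term of $z\hat K_W$ has norm at most $t_i$, and it lies in $X_w$ when $i\ge i^*$. By (7), the terms with $i<i^*$ have total norm at most $(k-1)\theta t_{i^*}$. The remaining terms, summed and divided by $\|zK_u\|$, lie in the ball covered by $\mathcal N_w$. Hence some $x\in\mathcal N_w$ satisfies
$$\|zK_u\|\,\|x'-x\|\le\Delta_W(z)+k\theta\,t_{i^*}.$$
Moreover $\operatorname{dist}(x,\mathcal P_w(Y))\le\|x-x'\|+\partial_w$. Let $\psi_W$ be $\|zK_u\|$ times the point of $\mathcal P_w(Y)$ nearest to $x$. Then
$$\|zK_W-\psi_W\|\le2\Delta_W(z)+2k\theta\,t_{i^*}+\|zK_u\|\,\partial_w .$$

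Sum over $\mathcal W$. The first term contributes at most $2\eta$ by Lemma 2, and the second at most $2\eta$ by (6). The third contributes at most $k\cdot\eta/k$, since $\|zK_u\|$ sums to at most $1$ over the prefixes with a given number of segments. Together with Case 1, the total is at most $6\eta$.

Finally, a nonzero $\psi_W$ is an atom $y\bar K_{u'w}$ times
$$\frac{\|zK_u\|}{\|y\bar K_{u'}\|\,M(w)}\le\frac1{\varphi M(u)M(w)}=\frac1{\varphi M(W)} .\qquad\square$$

**Back to the policy.** A block of $\pi$ has many refinements, so Lemma 3 alone gives an expression with too many terms. A further $k$ segments allow us to shorten it.

**Lemma 4.** *Let $D$ be a sufficiently large constant, and suppose that $z$ is not new for $Y$. Let $\mathcal W$ be the family of $2k$-blocks produced by $\pi$ after a given history. For each $W\in\mathcal W$ we can write*
$$z\bar K_W=y_W+s_Wz_W,\qquad\|z_W\|\le1,$$
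*where $s_W$ is a power of two in $[1/q,1]$, and $y_W$ is a sum of at most $kd+2$ terms $c\,y\bar K_U$ with $c$ allowed, $y\in Y$ and $U$ a $2k$-block. Moreover, $\sum_{W\in\mathcal W}s_W/M(W)\le1/2$.*

*Proof.* Split $W=W'W''$ into two $k$-blocks. Let $x_{W'}=\sum\psi_{\tilde W}$, summed over the refinements $\tilde W$ of $W'$. By Lemmas 1 and 3,
$$\sum_{W'}\|zK_{W'}-x_{W'}\|\le6\eta,\qquad\sum_{W'}\sum_{\tilde W}\|\psi_{\tilde W}\|\le1+6\eta\le2 .$$
By the same lemmas, $x_{W'}$ is a nonnegative combination of atoms whose coefficients sum to at most $\Psi^k/(\varphi M(W'))$.

Send each of these atoms $x$ to the point $(x\hat K_{W''},\Delta_{W''}(x))$, which lies in a space of dimension at most $kd+1$. Carathéodory's theorem gives a nonnegative combination $x_W$ of at most $kd+2$ of the atoms, with the same coefficient sum and the same weighted sum of points. In particular, $(x_{W'}-x_W)\hat K_{W''}=0$. Since $\Delta_{W''}$ is a seminorm,
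$$\|(x_{W'}-x_W)K_{W''}\|=\Delta_{W''}(x_{W'}-x_W)\le2\sum_{\tilde W}\Delta_{W''}(\psi_{\tilde W}).$$
Sum over $W''$ using Lemma 2, and then over $W'$. The result is at most $4\eta$. Hence
$$\sum_{W\in\mathcal W}\|zK_W-x_WK_{W''}\|\le10\eta .$$

The measure $M(W)x_WK_{W''}=M(W')x_W\bar K_{W''}$ is a sum of at most $kd+2$ terms $c\,y\bar K_U$ with $0\le c\le\Psi^k/\varphi$. Since $\Psi\ge2$, a large constant $D$ ensures
$$q\ge\max\big\{\Psi^k/\varphi,\ 4(2kd+5)\Psi^{2k}\big\}. \tag{8}$$
Round each $c$ down to an allowed scalar, which changes the measure by at most $(kd+2)/q$. Call the result $y_W$. If $\|z\bar K_W-y_W\|>1$, replace $y_W$ by zero, which lowers this error to at most $1$.

Let $s_W$ be the least power of two that is at least $\max\{\|z\bar K_W-y_W\|,1/q\}$. This determines $z_W$. By (3) and (8),
$$\sum_W\frac{s_W}{M(W)}\le20\eta+\frac{(2kd+5)\Psi^{2k}}{q}\le\frac12 .\qquad\square$$

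*Proof (Theorem 2).* A *round* is a $2k$-block produced by $\pi$, and an *epoch* consists of $m$ rounds. For $0\le n\le H$, let $\mathcal U_n$ be the set of histories of $\pi$ made of the complete initial run and $n$ epochs. We first define $\lambda_u$ and $p_u$, with $\|p_u\|\le1$, on these sets. We process histories in order of their number of rounds and maintain a single dictionary $Y$, initially empty. For a measure $h$, let $[h]$ be the least power of two that is at least $\max\{\|h\|,q^{-m}\}$.

*Construction.* For $u\in\mathcal U_0$, put $h=b_0\bar K_u$, $p_u=h/[h]$ and $\lambda_u=[h]/M(u)$.

For $u\in\mathcal U_n$, start with $z_0=p_u$. At the history $uW_1\cdots W_{j-1}$, add $z_{j-1}$ to $Y$ if it is new. It is then not new, so Lemma 4 gives
$$z_{j-1}\bar K_{W_j}=y_j+s_jz_j$$
for every next round $W_j$. For a whole epoch $E=W_1\cdots W_m$, we obtain
$$p_u\bar K_E=h+s_1\cdots s_m\,z_m,\qquad h=\sum_{j=1}^ms_1\cdots s_{j-1}\;y_j\bar K_{W_{j+1}\cdots W_m}.$$
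Here $\|h\|\le2$ and $\sum_Es_1\cdots s_m/M(E)\le2^{-m}$. Put $p_{uE}=h/[h]$ and $\lambda_{uE}=\lambda_u[h]/M(E)$.

*Error.* Let
$$e_n=\sum_{u\in\mathcal U_n}\|\sigma_u-\lambda_up_u\|,\qquad \ell_n=\sum_{u\in\mathcal U_n}\lambda_u .$$
Using $[h]\le2\|h\|+q^{-m}$ together with (1), (3) and (8), we get $e_0=0$, $\ell_0\le3$, and
$$e_{n+1}\le e_n+2^{-m}\ell_n,\qquad \ell_{n+1}\le2(1+e_{n+1})+\ell_n/2 .$$
By induction, $\ell_n\le8$ and $e_n\le8n2^{-m}\le1$ for $n\le H$. Thus $\sum_{n\le H}e_n\le\delta$.

A history of length $t$ is followed by a noisy action. It therefore has the form $uw$, where $u\in\mathcal U_n$ for some $n\le H$ and $w$ is a block with fewer than $2km$ segments. Put $p_{uw}=p_u\bar K_w$ and $\lambda_{uw}=\lambda_u/M(w)$. By (1), the total error is at most $\sum_ne_n\le\delta$. By (3), the total weight is at most $8(H+1)\Psi^{2km}$, which is at most $\Psi^L$ when $D\ge2k+2$.

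*Program length.* By Lemma 3(a), $|Y|\le r$ throughout. Suppose that the members added so far are held in registers. Then each $y_j$ costs $O(1)$ instructions. The recursion
$$h_0=0,\qquad h_j=(h_{j-1}\bar K_{W_j}+y_j)/s_j$$
gives $h=s_1\cdots s_mh_m$. Also, $1/[h]$ is a product of at most $m$ allowed scalars. So $p_{uE}$ costs $O(m)$ instructions and $O(1)$ extra registers, *without computing $p_u$*. The same cost bound holds on $\mathcal U_0$.

Each $z_j$ is obtained from the $p_u$ at the start of its epoch by $O(m)$ further instructions, through $z_j=(z_{j-1}\bar K_{W_j}-y_j)/s_j$. Every member of $Y$ is some $z_j$, so it costs $O(m)$ instructions given the members added before it.

A program can therefore compute all of $Y$, then $p_u$, and then $p_u\bar K_w$, with $O((r+1)m)$ instructions and $r+O(1)$ registers. For a large constant $D$, the result lies in $B$. □

## 4 Lower Bounds

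### 4.1 A Recall Task

By standing still, a robot can read $\Theta(\log\Lambda)$ bits per move. These bits can remain relevant for $\Theta(\log\Lambda)$ moves. The next theorem shows that the product of the two cannot be avoided.

**Theorem 3.** *For arbitrarily large $\Lambda$, there are POMDPs with four actions and two observations that have the following properties. The implied constants are absolute.*

*(a) With $\beta=1/2$, $C=1$ and $|\Gamma|=1$, every $\epsilon$-optimal policy graph can require $\exp(\Omega(\log^2\Lambda))$ nodes. On this class, any algorithm that returns an $\epsilon$-optimal policy with probability at least $9/10$ needs $\exp(\Omega(\log^2\Lambda))$ simulator steps in the worst case, even if it can read and set states.*

*(b) With $\beta=1$, $C=8$ and $|\Gamma|=1$, every $\epsilon$-optimal policy graph can require $\exp(\Omega(\log^2\Lambda/\log\log\Lambda))$ nodes.*

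*(c) With all actions exact and no bound on $|\Gamma|$, every $\epsilon$-optimal policy graph can require $\exp(\Omega(\Lambda^{1/4}))$ nodes.*

*Proof.* Take integers $m\ge4$, $n=2^m$ and $\ell\ge1$ with $\ell m\le n$, and a number $\rho\in(0,1]$. A state is either an absorbing sink or a list of symbols, initially empty. A *complete* list is a pair $(x,i)$ with $x\in\{1,\dots,n\}^\ell$ and $i\in\{1,\dots,\ell m\}$. The actions are as follows.

- MOVE appends a uniformly random next symbol with probability $\rho$ and otherwise enters the sink. From a complete list it always enters the sink.
- SENSE leaves the state unchanged. If the last symbol is $y$, it yields observation $1$ with probability $y/n$.
- PLUS and MINUS enter the sink. On a complete list they earn $\chi(x,i)$ and $-\chi(x,i)$ respectively, where $\chi$ takes values $\pm1$.

All other observations and rewards are $0$. Let $\gamma=1-1/(4n^4)$ and $\epsilon=\rho^{\ell+1}/4$.

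Consider the policy that senses $n^3$ times after each of $\ell+1$ moves and then guesses $\chi$. Given that it avoids the sink, Hoeffding's inequality shows that it misreads some symbol with probability at most $2(\ell+1)e^{-n/2}\le1/8$. It takes at most $n^4$ steps, so its discount is at least $3/4$. Its value is at least $\frac9{16}\rho^{\ell+1}$. Every $\epsilon$-optimal policy therefore has value at least $\rho^{\ell+1}/4$.

*Graph size.* Encode $x$ as $\ell m$ independent uniform signs $x_1,\dots,x_{\ell m}$, and let $\chi(x,i)=x_i$. Suppose that a graph $G$ completes the list by a MOVE at node $v$. Later observations depend only on $i$. So the expected sign of its guess, discounted from that time and counted as zero if it makes none, is a number $h(v,i)\in[-1,1]$. The index $i$ is independent of everything before that move. The value of $G$ is thus at most
$$\rho^{\ell+1}\,\mathrm E_x\max_{v\in G}\Big(\frac1{\ell m}\sum_ix_i\,h(v,i)\Big)^{+}\le\rho^{\ell+1}\sqrt{\frac{2\ln(|G|+1)}{\ell m}},$$
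by the standard bound on a maximum of sub-Gaussian variables [3]. Hence every $\epsilon$-optimal graph has
$$\ln(|G|+1)\ge\ell m/32. \tag{9}$$

*(a)* Take $\ell=m$ and $\rho=1/2$, and let $\mu$ be the point mass at the sink. SENSE is the only exact action, and $\Lambda=2^{5m+6}$. The size bound follows from (9).

For the simulation bound, let $\chi$ instead be a uniformly random function of $x$ alone. Any policy has value $\rho^{\ell+1}n^{-\ell}\sum_x\chi(x)h(x)$, where $h(x)\in[-1,1]$ depends only on the policy. A simulator step reveals at most one value of $\chi$, and the unrevealed values remain independent of the output. After $N$ steps, the expected value of the output is therefore at most $\rho^{\ell+1}N/n^\ell$. Success with probability $9/10$ requires an expected value of at least $(\frac9{40}-\frac1{10})\rho^{\ell+1}$. So $N\ge n^\ell/8=2^{m^2-3}$.

*(b)* Take $\ell=\lfloor m/\log_2m\rfloor$ and $\rho=m^{-3}$, so that $\log\Lambda=\Theta(m)$. We realize the same observations and rewards with fewer states. The first move draws $i$ and the sign $x_i$. Each of the first $\ell$ symbols is drawn uniformly, subject to agreeing with $x_i$ if it contains that sign. The state keeps only the number of moves, $i$, $x_i$ and the current symbol. The last move draws an unused uniform symbol, and the sensor then reads $i$.

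Apart from the start and the sink, there are at most $2m^3n$ states. A noisy action enters each of them with probability at most $2\rho/n$. Let $\mu$ put half its mass on the sink and spread the other half uniformly over these states. Then $T_a(s,\cdot)\le8\mu$ for every $a$ other than SENSE, and (9) gives the claim.

*(c)* Take $\rho=1$ and $\ell=\lfloor n/m\rfloor$. Draw $(x,i)$ as part of the initial state, and let MOVE advance a pointer. All actions are now deterministic. We have $\Lambda=32n^4$, and (9) gives $\ln(|G|+1)\ge n/64$. □

### 4.2 Discussion

Part (a) matches Theorem 1 up to the constant in the exponent. Part (b) shows that superpolynomial size persists when every move has a bounded density. In both cases the cause is the single exact action, since Theorem 1 gives a polynomial bound once SENSE also satisfies the noise condition. Part (c) shows that the bound on $|\Gamma|$ cannot simply be dropped.

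The constant in the exponent of Theorem 1 is very large. It grows with $C$, which for Gaussian noise is itself exponential in the number of degrees of freedom. The theorem settles the dependence on horizon and accuracy, but it does not make Algorithm 1 practical.

Definition 1 also has limits. In general it excludes a continuous unknown that noisy actions never disturb, such as a map. It also excludes guarded moves whose stopping point is random because a contact sensor fails, as in the grasping experiment of [1].

## 5 Conclusion

For move-and-sense POMDPs with fixed $\beta$, $C$, $|\Gamma|$, $|A|$ and $|O|$, planning from a simulator takes time $\exp(O(\log^2\Lambda))$, and this order is necessary in the worst case. The upper bound depends on the central design choice of MCVI. Because values are measured by running a policy graph, backups can be made at formal combinations of histories, with no need to represent beliefs or to decide which combinations are meaningful.

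Two questions remain. For $\beta=1$, the upper and lower bounds on graph size differ by a factor of $\log\log\Lambda$ in the exponent. It would also be useful to replace the enumeration of $B$ by a guided search that keeps the guarantee.
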